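# THE PRICE OF PERSISTENCE IN SUPPORT-ONLY OPERATOR SELECTION UNDER LINEAR ERROR MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hindcasting selects a frozen surrogate by replaying it over $h$ observed transitions before an $H$-step forecast. Under scalar positive error memory, it is known to be *persistent*: it never does worse than one-step selection. We determine how far this guarantee can be improved when a constant error injection is propagated by a contractive matrix and future relative errors are at most one. Hindcasting already loses persistence with two positive memory modes. In the matrix model, the best worst-case error ratio to the oracle, over all support-only selectors, has order $K=1+H/N$. Here $N$ lies between $h$ and $h+h^2$ and depends explicitly on known bounds for memory asymmetry and replay mismatch. For persistent selectors that see only replays, the best ratio has order $\min\{H,K^2\}$, even with randomization. We determine the whole trade-off between these rates up to universal constants. One additional forecast, which needs no future observation, removes the square.

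## 1 INTRODUCTION

Neural Operator Splitting (NOS) ranks compositions of frozen operators by their one-step error on an observed prefix (Serrano et al., 2026). HINDCAST-NOS reranks them by closed-loop replay error (Anonymous, 2026). Its strongest guarantees concern a model in which each candidate injects error into one mode with nonnegative memory. There, the hindcast winner is never worse than the NOS winner. If the memory decays at least as fast as the signal, the winner is also within a factor $\Gamma$ of the best candidate, where $\Gamma$ has order $H/h$ for uniformly spaced origins.

PDE errors occupy many modes, and a fast mode can hide a slow one throughout a replay. This raises two questions. What oracle factor can any selector attain? What does it cost to keep the promise of never losing to NOS? We answer both, up to universal constants, for constant injection, contractive matrix memory, and future errors at most one (Section 2.1).

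This paper makes three contributions:

- **A lower bound for persistent replay.** A selector that sees only replays, and may lose a factor $\alpha$ to NOS, has optimal oracle factor $\Theta(\min\{H,K+K^2/\alpha\})$. With positive-semidefinite memory, exact replay, and $h=o(H^{1/4})$, no persistent replay rule improves even the leading constant of the NOS oracle factor.
- **A selector that avoids the loss.** Comparing two forecasts with each other gives persistence and oracle factor $O(K)$. Every support-only selector has factor $\Omega(K)$, even with full knowledge of the candidates.
- **The horizon that replay can certify.** We find the joint dependence of $K$ on replay length, mismatch, and a Péclet number. For symmetric memory and exact replay, the optimal factor has order $1+H/h^2$.

## 2 BACKGROUND AND PROBLEM SETTING

The closest results are Theorems 4.2 and 4.3 of Anonymous (2026), whose sharpness statements concern two particular selectors. Ainslie et al. (2026) describe early emulator error by a nearly constant injection and a Jacobian propagator, which motivates the matrix model below. Somalwar et al. (2026) compare single- and multi-step losses for training rather than selection.

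Our tools have established sources. The score uses Chebyshev iteration on ellipses (Manteuffel, 1977), whose quadratic gain for symmetric matrices is classical (Sachdeva & Vishnoi, 2013). Scieur et al. (2016) extrapolate perturbed iterates, and Bollapragada et al. (2018) use numerical ranges and subsampling for nonsymmetric iterations. Limiting the degree by the logarithm of the precision follows Demanet & Townsend (2016). Switching only on a certified gain is standard in safe policy improvement (Thomas et al., 2015), and comparing estimates with each other is Lepski's (1990) principle. Jin et al. (2023) use cycles to hide spectral information from short walks. The new results are the trade-off between harm and oracle factor, its removal by one forecast, and the matching bounds for $K$.

### 2.1 Selection under matrix error memory

Let $u^{t+1}=G(u^t)$ be a trajectory of nonzero states in a Euclidean space of any finite dimension. The prefix $u^1,\dots,u^L$ is observed, and $H\ge h:=L-1\ge1$. For each map $F_c$ in a finite beam $\mathcal R$, define

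$$r_{t,j}(c):=\frac{F_c^j(u^t)-u^{t+j}}{\|u^{t+j}\|},\qquad E_c:=\frac1H\sum_{j=1}^H\|r_{L,j}(c)\|,\qquad E_\star:=\min_cE_c. \tag{1}$$

The *replay residuals* are those with $t+j\le L$. The NOS winner $c_0$ minimizes $\sum_{t<L}\|r_{t,1}(c)\|$, with a fixed tie rule.

For $0\le P<\infty$, set

$$\mathcal D_P:=\{z\in\mathbb C:\ |z|\le1,\ (\operatorname{Im}z)^2\le P(1-|z|^2)\}.$$

This is the filled ellipse with semiaxes $1$ and $\sigma=\sqrt{P/(1+P)}$. For $P=\infty$, take the unit disk and $\sigma=1$. Let $\mathcal M_P$ consist of the real matrices $R$ with $\|R\|\le1$ whose numerical range $W(R)=\{x^*Rx:x\text{ complex},\ \|x\|=1\}$ lies in $\mathcal D_P$. Thus $\mathcal M_0$ is the class of symmetric contractions and $\mathcal M_\infty$ is the class of all contractions.

**Model.** Fix $P\in[0,\infty]$ and a mismatch level $\eta\in[0,1/2]$. An instance is *admissible* if every candidate has $E_c\le1$ and has an injection $b_c$ and a memory $R_c\in\mathcal M_P$ such that, with $v_j(c):=\sum_{i=0}^{j-1}R_c^ib_c$,

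$$r_{L,j}(c)=v_j(c)\quad(j\le H),\qquad \|r_{t,j}(c)-v_j(c)\|\le\eta\|v_j(c)\|\quad(t+j\le L). \tag{2}$$

The condition $E_c\le1$ says that no candidate is worse than the zero forecast. We call $\eta=0$ *exact replay*. The basic example is

$$u^t=(a^t,0),\qquad F_c(s,z)=a\,(s,\ sb_c+R_cz),\qquad 0<a<1, \tag{3}$$

with small injections. For scalar $R_c\in[0,1]$, this is the model in Theorem 4.3 of Anonymous (2026).

**Selectors.** A selector knows $h,H,P,\eta$ and may be randomized. It is *support-only* if it depends only on the prefix and the maps $F_c$. It is *replay-only* if it depends only on the prefix and the replay residuals. The latter class includes NOS, hindcasting with any weights, and every rule that examines the full residual fields from all origins.

A selector $\widehat c$ has *harm factor* $\alpha\ge1$ and *oracle factor* $\beta$ if, on every admissible instance,

$$\mathbb E\,E_{\widehat c}\le\alpha E_{c_0},\qquad \mathbb E\,E_{\widehat c}\le\beta E_\star.$$

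It is *persistent* if it has harm factor one. The rates are governed by

$$k:=\min\{h,\log(e/\eta)\},\qquad N:=h+\min\Big\{hk,\sqrt{hk/P}\Big\},\qquad K:=1+\frac HN, \tag{4}$$

where $1/0=\infty$. We write $\chi_j=(j+1)/2$. The symbols $\asymp$ and $\gtrsim$ hide universal constants.

### 2.2 Conventional hindcasting

Given replay lengths $\mathcal H\subseteq\{1,\dots,h\}$, hindcasting minimizes the average over $\ell\in\mathcal H$ of $\ell^{-1}\sum_{j\le\ell}\|r_{L-\ell,j}(c)\|$. Its scalar oracle factor is $\Gamma=\chi_H/\bar\chi$, where $\bar\chi$ is the average of $\chi_\ell$ over $\mathcal H$. Appendix B.6 of Anonymous (2026) attributes persistence to positive-semidefinite memory. That condition is insufficient beyond one mode.

**Proposition 2.1 (Two positive modes destroy persistence).** *Suppose $h_0:=\min\mathcal H\ge5$. There is an admissible instance of (3), with two candidates and $2\times2$ positive-semidefinite memories, on which hindcasting satisfies*

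$$E_{\widehat c}\ge\big(1-2/\sqrt{h_0}\big)\,\Gamma\,E_{c_0}.$$

*Proof.* Put $\tau=\sqrt{h_0}$ and $\lambda=(\tau-2)/\bar\chi$. Up to a common small scaling of the injections, take

$$R_A=\operatorname{diag}(1-1/\tau,0),\quad b_A=(1,0),\qquad R_B=\operatorname{diag}(0,1),\quad b_B=(1,\lambda).$$

NOS selects $A$. The errors of $A$ are $\tau(1-(1-1/\tau)^j)$, so their mean over $\ell\ge h_0$ steps is at least $\tau-\tau^2/\ell\ge\tau-1$. The errors of $B$ are $\sqrt{1+\lambda^2j^2}<1+\lambda j$, so its hindcast score is below $1+\lambda\bar\chi=\tau-1$. Hindcasting therefore selects $B$, although $E_B\ge\lambda\chi_H$ and $E_A\le\tau$. □

The failure also occurs at the experimental setting $\mathcal H=\{5,10,15\}$, $H=34$ of that paper. Take $\tau=2$ and $\lambda=0.24$ in the same matrices. In units of the common scale, the scores of $A$ and $B$ round to $1.760$ and $1.739$, whereas $E_A<2$ and $E_B>4.2$.

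## 3 GATED HINDCASTING

Our selector first converts one replay into an upper bound on each candidate's future error. It then compares the most promising candidate with the NOS winner.

### 3.1 A replay certificate

Set $n:=\min\{H,\max\{h,N/25\}\}$ and $\mu:=1+1/n$. If $N\le25h$, use the ordinary score $Z_c:=h^{-1}\sum_{j\le h}\|r_{1,j}(c)\|$.

If $N>25h$, then $k>24$ and $P<\infty$. Put $p=\lfloor k\rfloor-5$, $m=\lfloor h/p\rfloor$, and $g=\sqrt{1+mP}$. With $T_p$ the Chebyshev polynomial, define

$$\pi(z):=\frac{T_p(gz^m)}{T_p(g\mu^m)},\qquad \sum_{j=0}^hw_jz^j:=\frac{z-1}{\mu-z}\big(1-\pi(z)\big),\qquad Z_c:=\Big\|\sum_{j=1}^hw_jr_{1,j}(c)\Big\|. \tag{5}$$

The middle expression is a polynomial because $\pi(\mu)=1$. Its signed weights combine the residual fields before a norm is taken, which exposes slowly accumulating error. In both cases the certificate is $U_c:=18(H/n)Z_c$.

### 3.2 Selection by forecast disagreement

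**Algorithm 1: Gated hindcasting**

1. Replay every candidate from $u^1$ and choose $\tilde c\in\arg\min_cU_c$.
2. If $U_{\tilde c}>1/2$, return $c_0$.
3. Forecast with $\tilde c$ and $c_0$, and compute
$$D:=\frac1H\sum_{j=1}^H\frac{\|F_{\tilde c}^j(u^L)-F_{c_0}^j(u^L)\|}{\|F_{\tilde c}^j(u^L)\|}.$$
4. Return $\tilde c$ if $D>4U_{\tilde c}$, and $c_0$ otherwise.

One of the two forecasts is deployed. The algorithm thus needs at most one more rollout than single-origin hindcasting, whatever the beam size.

## 4 OPTIMAL SUPPORT-TO-FUTURE SELECTION

### 4.1 From replay to a future error bound

**Theorem 4.1 (Two-sided certificate).** *On every admissible instance, every candidate satisfies*

$$\max_{j\le H}\|r_{L,j}(c)\|\le U_c\le\kappa E_c,\qquad \kappa:=243H/n\le6075K.$$

The memory need not be normal or have a spectral gap. The proof is in Appendix A.1.

### 4.2 The price of persistence

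**Intuition.** Replay locates each future error only within a factor of order $K$. A persistent replay rule must keep $c_0$ whenever the challenger's worst possible error exceeds the best possible error of $c_0$. The actual errors may lie at the opposite ends of both ranges, so the two uncertainties multiply. In that event, however, the forecasts are far apart, which Algorithm 1 detects.

**Theorem 4.2 (Optimal replay-only trade-off).** *For $\alpha\ge1$, let $\beta_{\rm rep}(\alpha)$ be the infimum of the oracle factors of replay-only selectors with harm factor $\alpha$. Uniformly over $H\ge h\ge1$, $P\in[0,\infty]$, and $\eta\in[0,1/2]$,*

$$\beta_{\rm rep}(\alpha)\asymp\min\Big\{H,\ K+\frac{K^2}{\alpha}\Big\}.$$

*If $\alpha N^2/H\to0$, then $\beta_{\rm rep}(\alpha)\ge(1-o(1))\chi_H$. The upper bound is attained deterministically. The lower bounds use two candidates with a common memory, which is positive semidefinite when $P=0$. When $\eta=0$, they hold within model (3).*

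With positive-semidefinite memory and exact replay, $\|b_c\|\le\|v_j(c)\|\le j\|b_c\|$, so NOS has oracle factor $\chi_H$. For $h=o(H^{1/4})$, NOS is therefore asymptotically optimal among persistent replay rules on this class, including the leading constant.

**Theorem 4.3 (One forecast removes the square).** *On admissible instances, Algorithm 1 is persistent and has oracle factor $7\kappa=O(K)$. Whenever it departs from $c_0$, it strictly reduces future error. Conversely, every support-only selector, persistent or not, has oracle factor at least $K/6000$. This lower bound holds with two candidates and linear, strictly contractive maps $G,F_c$.*

Appendix A.2 proves the upper bounds, and Appendix B proves the lower bounds.

### 4.3 PDE memory

An energy estimate identifies $P$ as a one-step Péclet number.

**Proposition 4.4 (Advection–diffusion memory).** *Let $R$ be the time-$\Delta t$ map of a real Fourier–Galerkin truncation of $\partial_tz+V\cdot\nabla z=\nu\nabla^2z$ on a torus, with the $L^2$ norm. Suppose $\nu>0$ and $V=V(x)$ is bounded and divergence free. Then $R\in\mathcal M_P$ for $P=\|V\|_\infty^2\Delta t/(2\nu)$, at every resolution.*

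The proof is in Appendix A.3. It verifies the condition on the memory. Constant normalized injection remains a modeling assumption.

## 5 COMPARISONS

**Table 1:** Worst-case factors for positive-semidefinite memory and exact replay. The hindcasting row follows from Proposition 2.1 and assumes $\min\mathcal H\ge5$.

| Selector | Harm factor | Oracle factor |
|---|---|---|
| NOS | $1$ | $\chi_H$ |
| Conventional hindcasting | $\Omega(H/h)$ | $\Omega(H/h)$ |
| Best persistent replay rule | $1$ | $\Theta(\min\{H,1+H^2/h^4\})$ |
| Gated hindcasting | $1$ | $\Theta(1+H/h^2)$ |

**Mismatch and transport.** With symmetric memory, $N\asymp h\min\{h,\log(e/\eta)\}$, so the full quadratic gain needs exponentially small mismatch. If $P\ge k/h$, then $N\asymp h$. The same holds for fixed $\eta>0$, with constants depending on $\eta$. In these regimes no support-only selector improves on the order $H/h$. Persistent replay rules then have optimal factor $\Theta(\min\{H,H^2/h^2\})$.

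**Scope.** The constants are large and unoptimized, and we claim no benchmark improvement. The lower bound in Theorem 4.3 uses futures that the prefix does not determine, which (2) permits because it constrains only replays and the deployed forecast. That bound does not hold within (3), where the future is known from the prefix. Expanding memory lies outside the model.

## 6 CONCLUSION

The persistence of hindcasting depends on having a single memory mode. In the contractive matrix model, a replay rule that never loses to one-step selection must square the optimal oracle factor, up to the cap of order $H$ that one-step selection already attains. Comparing two forecasts restores persistence at the optimal order.

## A PROOFS FOR THE SELECTION GUARANTEES

### A.1 Proof of Theorem 4.1

Fix a candidate and drop its index. Put $y=(\mu I-R)^{-1}b$, $v_0=0$, and $\bar e_\ell=\ell^{-1}\sum_{j=1}^\ell\|v_j\|$. Note that $h\le n\le H$. The first lemma is a discrete version of a standard comparison between semigroups and resolvents (Butzer & Berens, 1967).

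**Lemma A.1 (Resolvent comparison).** *For all $j$, $\|v_j\|\le(2+j/n)\|y\|$. For every integer $\ell\ge n$, $\|y\|\le3\bar e_\ell$.*

*Proof.* Since $b=(I-R)y+y/n$, we have $v_j=(I-R^j)y+n^{-1}\sum_{i<j}R^iy$. This gives the first bound.

Let $\bar v=\ell^{-1}\sum_{j=1}^\ell v_j$. Averaging $v_j=b+Rv_{j-1}$ gives

$$b=(I-R)\bar v+Rv_\ell/\ell.$$

Because $\langle(I-R)x,x\rangle\ge0$ for real $x$,

$$\|(\mu I-R)x\|^2\ge\|(I-R)x\|^2+\|x\|^2/n^2.$$

Thus $\|(\mu I-R)^{-1}(I-R)\|\le1$ and $\|(\mu I-R)^{-1}\|\le n$, so $\|y\|\le\bar e_\ell+\|v_\ell\|$. Finally, $v_\ell=v_j+R^jv_{\ell-j}$. Taking norms and averaging over $1\le j\le\ell$ gives $\|v_\ell\|\le2\bar e_\ell$. □

**Lemma A.2 (Stable weights).** *If $N>25h$, then $\|\pi(R)\|\le1/4$ and $\sum_j|w_j|\le4e^p$.*

*Proof.* For $z\in\mathcal D_P$,

$$(\operatorname{Im}z^m)^2\le m^2|z|^{2m-2}P(1-|z|^2)\le mP(1-|z|^{2m}).$$

The first step uses $|\sin m\varphi|\le m|\sin\varphi|$, and the second uses the geometric sum. Hence $z^m\in\mathcal D_{mP}$.

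Write $g=\cosh\theta$ with $\sinh\theta=\sqrt{mP}$. The ellipse $g\mathcal D_{mP}$ consists of the points $\cosh(s+i\varphi)$ with $0\le s\le\theta$. Since $T_p(\cosh\xi)=\cosh p\xi$, we get $|T_p(gz^m)|\le\cosh p\theta$.

To bound the denominator of $\pi$, note that $p\ge3k/4$ and $m\ge h/(2p)$. Thus $mp^2\ge3hk/8$, and

$$\frac5{mp^2}+4\sqrt{\frac P{mp^2}}\le\frac{14}{hk}+7\sqrt{\frac P{hk}}\le\frac{21}{N-h}\le\frac{25}N\le\frac1n.$$

For $\delta=3/p\le1$, we have $\cosh\delta\le1+5\delta^2/9$ and $\sinh\delta\le4\delta/3$. Therefore

$$\frac{\cosh(\theta+\delta)}{\cosh\theta}=\cosh\delta+\tanh\theta\sinh\delta\le1+\frac5{p^2}+\frac{4\sqrt{mP}}p\le1+\frac mn\le\mu^m.$$

It follows that $T_p(g\mu^m)\ge\cosh(p\theta+3)\ge10\cosh p\theta$, so $|\pi|\le1/10$ on $\mathcal D_P$. Crouzeix & Palencia (2017) prove that $\|f(R)\|\le(1+\sqrt2)\max_{W(R)}|f|$ for every square matrix and polynomial. This gives the first claim.

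Let $\|\cdot\|_1$ denote the sum of the absolute Taylor coefficients. The Chebyshev recurrence and $g\ge1$ give $\|T_p(gz^m)\|_1\le((1+\sqrt2)g)^p$ by induction. Also $T_p(g\mu^m)\ge\cosh p\theta\ge g^p$, so $\|\pi\|_1\le e^p$. The factor

$$\frac{z-1}{\mu-z}=-1+\frac{\mu-1}{\mu-z}$$

has coefficient norm at most $2$. Hence $\sum_j|w_j|\le2(1+e^p)\le4e^p$. □

*Proof of Theorem 4.1.* We first show that

$$\|y\|/6\le Z\le9\|y\|/2. \tag{6}$$

If $N\le25h$, then $n=h$. Equation (2) gives $\bar e_h/2\le Z\le3\bar e_h/2$, and Lemma A.1 gives $\|y\|/3\le\bar e_h\le3\|y\|$. These imply (6).

If $N>25h$, setting $z=1$ in (5) gives $\sum_{j=0}^hw_j=0$. Therefore

$$\sum_{j=1}^hw_j\frac{z^j-1}{z-1}=\frac{1-\pi(z)}{\mu-z},\qquad\text{and so}\qquad\sum_{j=1}^hw_jv_j=y-\pi(R)y.$$

By the two lemmas and $\eta e^p\le e^{-4}$,

$$\Big\|\sum_{j=1}^hw_jr_{1,j}-y\Big\|\le\tfrac14\|y\|+4e^p\cdot3\eta\|y\|\le\tfrac12\|y\|,$$

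which again implies (6).

Combining (6) with Lemma A.1 gives, for $j\le H$,

$$\|v_j\|\le3\frac Hn\|y\|\le U\le81\frac Hn\|y\|\le243\frac HnE.$$

Lastly, $H/n\le\max\{1,25H/N\}\le25K$. □

### A.2 Upper bounds in Theorems 4.2 and 4.3

Since $\tilde c$ minimizes the certificate, Theorem 4.1 gives $E_{\tilde c}\le U_{\tilde c}\le\kappa E_\star$.

*Theorem 4.2.* Return $\tilde c$ if $\kappa U_{\tilde c}\le\alpha U_{c_0}$, and $c_0$ otherwise. In the first case, $E_{\tilde c}\le\alpha U_{c_0}/\kappa\le\alpha E_{c_0}$. In the second,

$$E_{c_0}\le U_{c_0}<\kappa U_{\tilde c}/\alpha\le\kappa^2E_\star/\alpha.$$

This replay-only rule has harm factor $\alpha$ and oracle factor $\max\{\kappa,\kappa^2/\alpha\}$.

Alternatively, always return $c_0$. Averaging $\|b_c\|\le\|v_j(c)\|+\|v_{j-1}(c)\|$ gives $\|b_c\|\le2E_c$. Equation (2) and the choice of $c_0$ give $\|b_{c_0}\|\le3\|b_c\|$ for every $c$. Hence $E_{c_0}\le\chi_H\|b_{c_0}\|\le6\chi_HE_\star$. Use whichever rule has the smaller factor. □

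*Theorem 4.3.* Write $U=U_{\tilde c}$. If $U>1/2$, the algorithm returns $c_0$, and $E_{c_0}\le1<2U$.

Otherwise, Theorem 4.1 places each ratio $\|F_{\tilde c}^j(u^L)\|/\|u^{L+j}\|$ in $[1/2,3/2]$. Thus $D$ is well defined, and

$$D':=\frac1H\sum_{j=1}^H\|r_{L,j}(\tilde c)-r_{L,j}(c_0)\|\in[D/2,\,3D/2].$$

The triangle inequality gives $|E_{c_0}-D'|\le E_{\tilde c}\le U$. If $D>4U$, then $E_{c_0}>U\ge E_{\tilde c}$, so switching is a strict improvement. If $D\le4U$, then $E_{c_0}\le7U$. In every case the returned error is at most $7U\le7\kappa E_\star$. □

### A.3 Proof of Proposition 4.4

Write $R=e^{-\Delta t(A+J)}$, where $A$ is the symmetric diffusion matrix and $J$ is the skew-symmetric transport matrix. Then $\|Jx\|^2\le(\|V\|_\infty^2/\nu)\langle Ax,x\rangle$. For a complex unit vector $x$, put $x(t)=e^{-t(A+J)}x$. Its norm is nonincreasing, and

$$2\int_0^{\Delta t}\langle Ax(t),x(t)\rangle\,dt=1-\|Rx\|^2.$$

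Moreover,

$$\frac d{dt}\langle x(t),x(\Delta t-t)\rangle=-2\langle Jx(t),x(\Delta t-t)\rangle.$$

Integrating and applying Cauchy–Schwarz yields

$$(\operatorname{Im}\langle Rx,x\rangle)^2\le\Big(\int_0^{\Delta t}\|Jx(t)\|\,dt\Big)^2\le P(1-\|Rx\|^2)\le P(1-|\langle Rx,x\rangle|^2).\qquad\square$$

## B LOWER BOUNDS

The construction compares advection–diffusion on a ring with the same dynamics after one site is made absorbing. Error accumulates in the first system and saturates in the second, while their replays agree within the allowed mismatch.

### B.1 Two nearly identical replays

We use two standard inequalities. Schur's test bounds $\|X\|^2$ by the product of the largest absolute row sum and the largest absolute column sum of $X$. Hoeffding's (1963) maximal inequality states that the partial sums $S_i$ of independent variables in $[-1,1]$ satisfy $\Pr(\max_{i\le h}|S_i-\mathbb ES_i|\ge t)\le2e^{-t^2/(2h)}$.

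Since $\mathcal D_P$ is convex and contains zero, $\mathcal M_P$ is closed under direct sums and under $R\mapsto\Pi R\Pi$ for orthogonal projections $\Pi$.

**Lemma B.1 (Periodic and absorbing rings).** *For every integer $\Lambda\ge2$, there are $R_+,R_-\in\mathcal M_P$ and a unit vector $b$ such that $v_j^\pm=\sum_{i<j}R_\pm^ib$ and $E^\pm=H^{-1}\sum_{j\le H}\|v_j^\pm\|$ satisfy*

$$E^+\ge\sqrt{1-1/\Lambda}\;\chi_H,\qquad 0<E^-\le242\Lambda^2N,\qquad \|v_j^+-v_j^-\|\le\eta\|v_j^-\|\quad(j\le h).$$

*Both matrices are positive semidefinite when $P=0$.*

*Proof.* Set $\rho=\lceil\sigma h+3\sqrt{hk}\rceil$ and $M=\Lambda(2\rho+1)$. Consider the walk on $\mathbb Z/M\mathbb Z$ with steps $+1,0,-1$ of probabilities $(1+\sigma)/4$, $1/2$, $(1-\sigma)/4$. Let $R_+$ be its transition matrix, with columns indexed by starting sites.

This matrix is doubly stochastic and circulant, hence normal. Its eigenvalues have the form $\frac12+\frac12(\cos\varphi+i\sigma\sin\varphi)\in\mathcal D_P$. Thus $R_+\in\mathcal M_P$, and $R_+$ is positive semidefinite if $P=0$. The same holds for $R_-=\Pi R_+\Pi$, where $\Pi$ zeroes site $0$. Let $b$ be the normalized indicator of the sites at cyclic distance greater than $\rho$ from $0$.

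*Growth.* The inner product of $v_j^+$ with the constant unit vector is $j\sqrt{1-1/\Lambda}$. This proves the bound on $E^+$.

*Agreement.* A walk started in the support of $b$ reaches $0$ within $h$ steps with probability at most $\eta^2/9$. Indeed, if $k=h$, then $\rho\ge3h$ and the probability is zero. Otherwise $k=\log(e/\eta)$, and Hoeffding's inequality bounds it by $2e^{-9k/2}\le\eta^2/9$.

For $i\le h$, restrict $R_+^i-R_-^i$ to the columns in the support of $b$. Its entries are probabilities of paths that visit $0$. Its column sums are therefore at most $\eta^2/9$, and its row sums are at most $1$. Schur's test gives $\|v_j^+-v_j^-\|\le j\eta/3$ for $j\le h$. The agreement bound follows because $\|v_j^-\|\ge j(1/\sqrt2-1/6)\ge j/2$. This also shows $E^->0$.

*Saturation.* Cut the ring at $0$. Let $X_i$ be the walk started in $\{1,\dots,M-1\}$ and let $\tau$ be its hitting time of $\{0,M\}$. Before $\tau$, the conditional mean increment of $X_i$ is $\sigma/2$, and that of $X_i^2$ is $\sigma X_i+1/2\ge1/2$. Optional stopping gives

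$$\mathbb E\tau\le2\min\{M^2,M/\sigma\}.$$

This bounds every column sum of the nonnegative matrix $\sum_{i<j}R_-^i$, including column $0$, whose sum is one. Reflecting the ring transposes the matrix, so the row sums obey the same bound. By Schur's test, $\|v_j^-\|\le2\min\{M^2,M/\sigma\}$ for all $j$.

Now $M\le11\Lambda\max\{\sigma h,\sqrt{hk}\}$. If $\sigma h\ge\sqrt{hk}$, then $M/\sigma\le11\Lambda h$. Otherwise, using $1/\sigma\le1+1/\sqrt P$ and $k\le h$,

$$M^2\le121\Lambda^2hk,\qquad M/\sigma\le11\Lambda\big(h+\sqrt{hk/P}\big).$$

In both cases $\min\{M^2,M/\sigma\}\le121\Lambda^2N$. □

### B.2 Realization by linear dynamics

**Lemma B.2 (Realization).** *Take vectors $d_1,\dots,d_H$ of norm below one. For each candidate, take a matrix $\widetilde R_c$ and vectors $b_c,f_{c,1},\dots,f_{c,H}$ in the same space. For all small $a>0$, there are a trajectory and linear, strictly contractive maps $G,F_c$ whose residuals, padded with zeros, are*

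$$r_{t,j}(c)=\sum_{i<j}\widetilde R_c^{\,i}b_c\quad(t+j\le L),\qquad r_{L,j}(c)=f_{c,j}-d_j\quad(j\le H).$$

*The prefix depends only on $a$ and the dimensions. The maps $F_c$ depend on the $d_j$ only through their norms.*

*Proof.* Put $z_t=0$ for $t\le L$ and $z_{L+j}=d_j$. Let $\phi_t$ be $\sqrt{1-\|z_t\|^2}$ times the $t$-th standard basis vector of $\mathbb R^{L+H}$. Set $u^t=a^t(\phi_t,z_t)$, so that $\|u^t\|=a^t$.

With $f_{c,0}=0$, let $\psi_{c,t}=b_c$ for $t<L$ and $\psi_{c,L+j}=f_{c,j+1}-\widetilde R_cf_{c,j}$ for $0\le j<H$. Define linear maps by

$$G(\phi_t,0)=a(\phi_{t+1},z_{t+1}),\qquad G(0,z)=0,$$

$$F_c(\phi_t,0)=a(\phi_{t+1},\psi_{c,t}),\qquad F_c(0,z)=a(0,\widetilde R_cz),$$

for $t<L+H$, and send $(\phi_{L+H},0)$ to zero. Iteration gives the stated residuals. Each map is $a$ times a fixed matrix, so it is strictly contractive for small $a$. □

Below, we multiply all injections and all vectors $f_{c,j},d_j$ by a common small constant, so that $\|d_j\|<1$ and $E_c\le1$. This constant cancels from every ratio and is omitted. Memories are extended by zero on the added coordinates, and both instances of a pair use the same $a$.

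### B.3 Lower bound in Theorem 4.2

For $\lambda>0$, give two candidates the injections

$$b_{c_0}=(b,0,0),\qquad b_{c_1}=(0,\lambda b,1)\qquad\text{in }\mathbb R^M\oplus\mathbb R^M\oplus\mathbb R.$$

Their common memory is $R_-\oplus R_+\oplus0$ in instance I and $R_+\oplus R_-\oplus0$ in instance II. Realize both by Lemma B.2, with $d_j=0$, $f_{c,j}=v_j(c)$, and $\widetilde R_c=R_+\oplus R_+\oplus0$.

By Lemma B.1, both instances are admissible. They have the same prefix and the same replay residuals, and $c_0$ is the unique NOS winner. If $\eta=0$, then $v_j^+=v_j^-$ for $j\le h$, so model (3) can be used in place of Lemma B.2. The future errors are:

| | $E_{c_0}$ | $E_{c_1}$ |
|---|---|---|
| Instance I | $E^-$ | $\ge\lambda E^+$ |
| Instance II | $E^+$ | $\le1+\lambda E^-$ |

A replay-only selector chooses $c_1$ with the same probability $\zeta$ in both instances. If it has factors $\alpha$ and $\beta$, then

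$$\zeta\lambda E^+\le\min\{\alpha,\beta\}E^-,\qquad(1-\zeta)E^+\le\beta(1+\lambda E^-). \tag{7}$$

First take $\lambda=1$ and $\Lambda=2$. Adding the inequalities gives $\beta\ge E^+/(1+2E^-)\gtrsim H/N$. Since $E_\star>0$, we also have $\beta\ge1$. Hence $\beta\gtrsim K$.

Next take $\lambda=\Lambda\alpha E^-/E^+$. The first inequality in (7) forces $\zeta\le1/\Lambda$. The second then gives

$$\beta\ge\frac{(1-1/\Lambda)E^+}{1+\Lambda\alpha(E^-)^2/E^+}. \tag{8}$$

With $\Lambda=2$, this yields $\beta\gtrsim\min\{H,H^2/(\alpha N^2)\}$. Since $K^2/\alpha\le2+2H^2/(\alpha N^2)$, the two bounds together give $\beta\gtrsim\min\{H,K+K^2/\alpha\}$.

Finally, suppose $\alpha N^2/H\to0$. For each fixed $\Lambda$, the denominator in (8) tends to one. Thus $\liminf\beta_{\rm rep}(\alpha)/\chi_H\ge(1-1/\Lambda)^{3/2}$. Letting $\Lambda\to\infty$ completes the proof. □

### B.4 Lower bound in Theorem 4.3

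Take $\Lambda=2$ and apply Lemma B.2 to two candidates with

$$\widetilde R_A=\widetilde R_B=R_+,\qquad b_A=-b_B=b,\qquad f_{A,j}=-f_{B,j}=\tfrac12(v_j^++v_j^-).$$

In instance I, set $d_j=\frac12(v_j^+-v_j^-)$. The forecast residuals of $A$ and $B$ are then $v_j^-$ and $-v_j^+$. In instance II, reverse the sign of $d_j$. The residuals become $v_j^+$ and $-v_j^-$. Both instances are admissible by Lemma B.1.

The instances have the same prefix and the same candidate maps, so a support-only selector has the same output distribution on both. In one of them it chooses the candidate with error $E^+$ with probability at least $1/2$, while $E_\star\le E^-$. Hence

$$\beta\ge\frac{E^+}{2E^-}\ge\frac{H/(2\sqrt2)}{1936N}\ge\frac H{5500N}.$$

Together with $\beta\ge1$, this gives $\beta\ge K/6000$. □
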